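\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\numberwithin{algorithm}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ha}{\hat a}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{headings}
\title{On the Approximation Threshold of Scheduling Nearly Equal Links with Linear Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how well wireless links can be scheduled with linear powers under the SINR constraint in arbitrary metric spaces, when the link lengths differ by at most a constant factor. Tonoyan proved that no factor below $3/2$ is achievable unless $P=NP$, using instances with two slots. We ask what the true limit is for long schedules. For every fixed path-loss exponent $\alpha\ge4$ and every $\eps>0$ we give a randomized polynomial algorithm that uses $(2^\alpha+\eps)\OPT+O(1)$ slots. Assuming the Almost-Exponential Time Hypothesis for randomized algorithms, we show that the factor $2^\alpha-\eps$ is not achievable for any fixed $\alpha\ge1$, even with $n^{1-\eps}$ extra slots for $n$ links. So under this hypothesis the asymptotic approximation threshold is exactly $2^\alpha$ for $\alpha\ge4$. For fractional schedules the same threshold holds for all $\alpha\ge\log_23$.
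\end{abstract}

\section{Introduction}
A wireless schedule distributes a set of \emph{links}, or sender-receiver pairs, among time slots, so that every receiver can decode its message. In the \emph{SINR model} a signal decays as the $\alpha$-th power of the distance, and decoding succeeds when the intended signal exceeds the sum of the other signals and the noise by a given factor. With \emph{linear powers} all intended signals arrive equally strong. The shortest schedule can then be approximated within a constant factor.

Tonoyan~\cite{ton} singled out the case in which the link lengths differ by at most a constant factor, and called it EQSCHEDULING. By a reduction from PARTITION he showed that in some metric spaces it is NP-hard to tell two slots from three, which excludes factors below $3/2$. Bin packing has the same barrier for the same reason, but there the barrier vanishes when the number of bins grows. Does it vanish for EQSCHEDULING too? If not, which number should replace $3/2$?

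We show that, under a complexity assumption and for $\alpha\ge4$, the number is $2^\alpha$. It depends neither on the SINR threshold nor on the constant that bounds the ratio of the lengths. The base $2$ comes from the triangle inequality: links at distance $D$ from a point can be at distance $2D$ from each other, but no farther. A slot can therefore affect a distant outsider $2^\alpha$ times as much as its own members. We prove that this loss cannot be avoided, and that all other losses can be absorbed in it.

\medskip
\textit{Related Work and Our Results.}
NP-hardness of SINR scheduling goes back to~\cite{gow}. For linear powers, Fangh\"anel, Kesselheim and V\"ocking~\cite{fkv} bounded the optimum $\OPT$ from below by a measure of interference and found schedules of length $O(\OPT+\log^2n)$ in all metrics. Tonoyan~\cite{ton} removed the additive term for a class of fading metrics. In general metrics, the argument of~\cite{fkv} combined with the coloring theorem of Bang-Jensen and Halld\'orsson~\cite{bjh} gives an asymptotic factor of about $2(3^\alpha+1)$; we recall this in Section~\ref{S:aux}.

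The closest lower bound is due to Halld\'orsson and Mitra~\cite[Theorem 10]{hm}; see also~\cite{bh}. Using a metric with two distances, they showed that the largest single slot cannot be approximated within $2^{(1-\eps)\alpha}$ when $\alpha\ge\log_2n+1$. Their exponent has to grow with the instance, so that the interference at the larger distance becomes negligible. For scheduling with a fixed exponent such as $\alpha=4$, we know of no earlier bound above $3/2$.

We prove the following for all fixed $\alpha\ge1$ and $\eps>0$, in arbitrary metrics, for links whose lengths differ by at most a fixed factor. Put
\begin{equation}\label{E:gamma}
\tau=\ln\frac{2(3^\alpha+1)}{3},\qquad \gamma=\max\{2^\alpha,\;3+3\tau\}.
\end{equation}
\begin{itemize}
\item A randomized polynomial algorithm finds a schedule of length $(\gamma+\eps)\OPT+O(1)$, and $\gamma=2^\alpha$ for $\alpha\ge4$ (Theorem~\ref{T:ratio}).
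\item The shortest fractional schedule can be approximated within $\max\{2^\alpha,3\}+\eps$ (Theorem~\ref{T:frac}).
\item Under the randomized Almost-Exponential Time Hypothesis, neither problem can be approximated within $2^\alpha-\eps$, even for equal lengths and with an additive term $n^{1-\eps}$ (Theorem~\ref{T:hard}).
\end{itemize}
For $\alpha=4$ the interval between $3/2$ and $164$ thus shrinks to the single value $16$. For $\alpha=2$ and $\alpha=3$ the fractional thresholds are $4$ and $8$, while for ordinary schedules we only obtain the intervals $[4,8.7]$ and $[8,11.8]$. The lower bound also applies to links of unrestricted lengths, but we do not prove a matching upper bound for them. The degree of the running time depends on $\alpha$, $\eps$ and the length ratio.

\section{Formal Definition of the Problem}
We are given a set $L$ of $n$ links in a metric space with distance $d$. Link $v$ has a sender $s_v$, a receiver $r_v$, length $\ell_v=d(s_v,r_v)>0$ and power $P\ell_v^\alpha$. Let $\beta_0>1$ be the SINR threshold and $N<P/\beta_0$ the noise. As in~\cite{ton}, we absorb the noise by defining $\beta>1$ through $1/\beta=1/\beta_0-N/P$. The \emph{affectance} of $w$ on $v\ne w$ is
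\[
a(w,v)=\frac{p_w}{d(s_w,r_v)^\alpha},\qquad\text{where }p_w=\beta\ell_w^\alpha,
\]
and $a(v,v)=0$. Put $\ha(w,v)=\min\{1,a(w,v)\}$. We write $a_S(v)$ and $\ha_S(v)$ for the sums over $w\in S$. A set $S$ is \emph{$x$-feasible} if $a_S(v)\le x$ for all $v\in S$. The SINR constraint says that $S$ is $1$-feasible, or simply \emph{feasible}.

A \emph{schedule} is a partition of $L$ into feasible sets, called \emph{slots}, and $\OPT$ is the least number of slots. A \emph{fractional schedule} gives weights $y_S\ge0$ to the feasible sets so that $\sum_{S\ni v}y_S\ge1$ for every $v$. Its length is $\sum_Sy_S$, and the least length is $\OPT_f\le\OPT$. In EQSCHEDULING the ratio of any two link lengths is at most $\Lambda$. The numbers $\alpha\ge1$, $\beta$ and $\Lambda$ are constants. We count an arithmetic operation on real numbers, or the sampling of one, as a single step.

In Sections~\ref{S:aux} and~\ref{S:alg} we scale the metric so that $\Lambda^{-\alpha}\le p_w\le1$ for all $w$. Then all lengths are below $1$. We put $d(w,v)=d(r_w,r_v)$, which differs from $d(s_w,r_v)$ by at most $1$, and $B(v,\rho)=\{w\in L:d(w,v)\le\rho\}$.

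In those sections $T$ is a number with $T\ge\OPT_f$. For the analysis we fix a fractional schedule with
\begin{equation}\label{E:ref}
\sum_Sy_S=T,\qquad \sum_{S\ni v}y_S=1\quad\text{for all }v.
\end{equation}
It exists because subsets of feasible sets, including the empty set, are feasible. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,\Lambda,\eps$, and ``large $T$'' means that $T$ exceeds such a constant.

\section{Auxiliary Facts}\label{S:aux}
We use two standard results. McDiarmid's inequality~\cite{mcd} says that if $Z$ is a function of independent variables, and changing the $i$-th variable changes $Z$ by at most $c_i$, then
\begin{equation}\label{E:mcd}
\Pr[Z>\Ex Z+\lambda]\le\exp\Big(-2\lambda^2\Big/\sum_ic_i^2\Big).
\end{equation}
The Moser--Tardos theorem~\cite{mt} concerns finitely many events determined by independent variables. Suppose that there are weights $\nu(E)\in(0,1)$ with $\Pr[E]\le\nu(E)\prod_{E'}(1-\nu(E'))$, where $E'$ runs over the other events that share a variable with $E$. Then repeatedly resampling the variables of an occurring event reaches an outcome avoiding all events, after at most $\sum_E\nu(E)/(1-\nu(E))$ resamplings in expectation.

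The first lemma is a version of the theorem of~\cite{bjh}. The weighted potential in its proof is known from majority colorings~\cite{gkp,ks}.

\begin{lemma}\label{L:split}
Fix $\theta>1$. Let $b(w,v)\ge0$ be given on a finite set $V$, with $b(v,v)=0$ and $\sum_wb(w,v)\le W$ for all $v$. In polynomial time one can split $V$ into at most $2\theta W+1$ parts, so that for every $v$ the sum of $b(w,v)$ over the part of $v$ is less than $1$.
\end{lemma}
\begin{proof}
Let $k=\lfloor2\theta W\rfloor+1$. We may assume $W>0$ and $k<|V|$. Solve the system $\pi_v=1+\frac1{\theta W}\sum_wb(v,w)\pi_w$. The matrix $b/(\theta W)$ has column sums at most $1/\theta$, so its geometric series gives a solution with $\pi_v\ge1$ and $\sum_v\pi_v\le|V|\theta/(\theta-1)$.

For a partition into $k$ parts, let $\Phi$ be the sum of $\pi_vb(w,v)$ over ordered pairs in a common part. If $v$ violates the requirement, the terms involving $v$ sum to at least $\pi_v$. If $v$ is put in a random part, their expected sum is at most $(1+\theta)W\pi_v/k<\pi_v(1+\theta)/(2\theta)$. So moving $v$ to the best part decreases $\Phi$ by at least $(\theta-1)/(2\theta)$. Since $0\le\Phi\le W\sum_v\pi_v$, polynomially many moves suffice.\qed
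\end{proof}

With $b=\min\{1,a/x\}$ the lemma produces $x$-feasible parts. The next lemma follows the lower bound argument of~\cite{fkv}.

\begin{lemma}\label{L:three}
If $S$ is $u$-feasible and $0<x\le1$, then $\sum_{w\in S}\min\{1,a(w,v)/x\}\le1+3^\alpha u/x$ for every $v\in L$.
\end{lemma}
\begin{proof}
Let $w_0\in S$ be closest to $v$. For another $w\in S$ put $D=\max\{d(s_w,r_v),\ell_w\}$. Then $d(s_w,r_{w_0})\le d(s_w,r_v)+d(w,v)\le3D$. Since $p_w/\ell_w^\alpha>1\ge x$, the term of $w$ is at most $p_w/(xD^\alpha)\le3^\alpha a(w,w_0)/x$. The term of $w_0$ is at most $1$.\qed
\end{proof}

Summing over (\ref{E:ref}) gives $\ha_L(v)\le(3^\alpha+1)T$. With Lemma~\ref{L:split} this yields the factor $2(3^\alpha+1)$ mentioned above.

Put $\omega(w,v)=(1+d(w,v))^{-\alpha}$. For $w\ne v$ we have $\Lambda^{-\alpha}\omega(w,v)\le\ha(w,v)\le3^\alpha\omega(w,v)$. So with $C=(2\Lambda)^\alpha(3^\alpha+2)$,
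\begin{equation}\label{E:growth}
\ha_L(v)\le CT,\qquad\sum_w\omega(w,v)\le CT,\qquad|B(v,\rho)|\le CT\rho^\alpha\quad(\rho\ge1).
\end{equation}
Also, if a feasible set $S$ lies in a ball of radius $\rho\ge1$, the constraint at any one of its links gives
\begin{equation}\label{E:size}
\Lambda^{-\alpha}|S|\le\sum_{w\in S}p_w\le1+(2\rho+1)^\alpha\le2(3\rho)^\alpha.
\end{equation}

The last lemma of this section replaces a union bound over all links. It is what makes our additive term independent of $n$. Suppose that every link $u$ carries an independent, efficiently sampled random object $\xi_u$. A random variable is \emph{local at $w$} if it is an efficiently computed function of the objects $\xi_u$ with $u\in B(w,T^3)$.

\begin{definition}
A \emph{test at $v$} consists of variables $Y_w$ $(w\in L)$, known numbers $\mu_w\ge\Ex Y_w$ and a tolerance $\lambda\ge0$, such that $Y_w$ is local at $w$, $0\le Y_w\le T\omega(w,v)$, and
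\[
\Pr\Big[\sum_{w\in A}(Y_w-\mu_w)>\lambda\Big]\le\exp(-T^{1/5})\qquad\text{for every }A\subseteq L.
\]
An outcome \emph{passes} the test if $\sum_{w}Y_w\le\sum_w\mu_w+\lambda+1/T$.
\end{definition}

In particular, a test can forbid an event that is local at $v$ and has probability at most $\exp(-T^{1/5})$. Take $Y_v$ to be its indicator, $\mu_v=1/2$, $\lambda=0$, and all other $Y_w,\mu_w$ zero.

\begin{lemma}\label{L:tests}
If $T$ is large and there are at most $T$ tests at each link, an outcome passing all tests can be found in expected time polynomial in $n$ and $T$.
\end{lemma}
\begin{proof}
Put $R_j=2^jT^{80}$. For a test at $v$ let $A_0=B(v,R_0)$ and $\lambda_0=\lambda$. For $j\ge1$ let
\[
A_j=B(v,R_j)\setminus B(v,R_{j-1}),\qquad n_j=|B(v,4R_j)|,\qquad\lambda_j=\big(n_jT^{-3}+R_j^{\alpha/2}\big)R_j^{-\alpha}.
\]
Exchanging the order of summation gives $\sum_jn_jR_j^{-\alpha}=O(\sum_w\omega(w,v))=O(T)$, so $\sum_{j\ge1}\lambda_j\le1/T$. It therefore suffices to avoid the events $E_j$ that $\sum_{w\in A_j}(Y_w-\mu_w)>\lambda_j$. Only nonempty sets $A_j$ matter, so a test has at most $n$ events.

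The event $E_j$ depends only on the objects in $B(v,2R_j)$, and $\Pr[E_0]\le\exp(-T^{1/5})$. For $j\ge1$, changing one object changes at most $CT^{1+3\alpha}$ terms, each by at most $T(2/R_j)^\alpha$. By (\ref{E:mcd}),
\[
-\ln\Pr[E_j]=\Omega\left(\frac{(n_jT^{-3}+R_j^{\alpha/2})^2}{n_jT^{4+6\alpha}}\right)=\Omega\left(\frac{n_j+R_j^{\alpha/2}}{T^{10+6\alpha}}\right).
\]
Hence $\Pr[E_j]\le\exp(-n_jT^{-17\alpha}-R_j^{\alpha/4})$ for large $T$.

Give each event with index $j$ the weight $R_j^{-2\alpha}$. An event with index $i$ at $v'$ shares an object with $E_j$ only if $d(v,v')\le4\max\{R_i,R_j\}$. Those with $i\ge j$ have total weight at most $\sum_iCT^2(4R_i)^\alpha R_i^{-2\alpha}\le1/2$. Those with $i<j$ have total weight at most $Tn_j\sum_iR_i^{-2\alpha}\le n_jT^{-17\alpha}/2$. Since $1-\nu\ge e^{-2\nu}$ for $\nu\le1/2$, the right side of the Moser--Tardos condition is at least $R_0^{-2\alpha}/e$ for $j=0$, and at least $R_j^{-2\alpha}\exp(-1-n_jT^{-17\alpha})$ for $j\ge1$. So the condition holds for large $T$, and the expected number of resamplings is polynomial.\qed
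\end{proof}

\section{The scheduling algorithm}\label{S:alg}
The algorithm cuts the network into clusters of constant radius. Inside a cluster all feasible sets have constant size and can be enumerated. The interference from distant clusters is spread evenly over about $2^\alpha T$ slots.

The costs of these two parts do not add up, for the following reason. A slot of the optimum that avoids a cluster may send it $2^\alpha$ units of distant interference, but needs no room inside it. A slot that meets the cluster sends it only about one unit. So the more room a cluster needs, the less distant interference it receives. Lemma~\ref{L:cluster} makes this precise.

\subsection{Formulation of the algorithm}
Let $\theta\in(1,2]$ be a constant, to be chosen close to $1$ depending on $\eps$. Put $\eta=(1-1/\theta)/4$ and $\delta=\eta^2/C$. Choose a constant $K>2$ with
\begin{equation}\label{E:K}
(1+2/K)^\alpha\le(1-2/K)^{-\alpha}\le\theta,\qquad2(3/K)^\alpha\le\delta\eta.
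\end{equation}

We use the random partition of Calinescu, Karloff and Rabani~\cite{ckr}. Given a radius $\rho\ge1$, every link draws an independent uniform priority, and $v$ chooses as its \emph{center} the link of least priority in $B(v,\rho)$. The links with the same center form a \emph{cluster}. Seen from $v$, the set $L$ consists of the cluster $Q(v)$ of $v$ and the two sets
\[
\Near(v)=B(v,(K+1)\rho)\setminus Q(v),\qquad\Far(v)=L\setminus B(v,(K+1)\rho).
\]
The radius comes from a distribution $\mathcal D$ on finitely many constants, defined in Lemma~\ref{L:partition}.

For a cluster $Q$ with center $c$ define
\[
F(Q)=\sum_{w:\,d(w,c)>K\rho}\frac{p_w}{d(w,c)^\alpha},\qquad f(Q)=\frac{F(Q)}{\theta^32^\alpha T},\qquad x(Q)=\frac1\theta-f(Q).
\]
A link of $Q$ reserves $f(Q)$ of its unit budget for far links, $x(Q)$ for its own cluster, and the remaining $4\eta$ for errors. A \emph{bundle} of $Q$ is a nonempty $x(Q)$-feasible subset of $Q$. Consider the following linear program over the bundles $U$:
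\begin{equation}\label{E:lp}
\text{minimize }\sum_Uz_U\quad\text{subject to}\quad\sum_{U\ni v}z_U=1\ \ (v\in Q),\qquad z\ge0.
\end{equation}
By (\ref{E:size}) it has polynomial size. A basic solution has at most $|Q|$ nonzero entries.

Algorithm~\ref{A:main} rounds these programs partially and treats the uncovered links by a cruder method, an idea of Bansal, Caprara and Sviridenko~\cite{bcs}. The rounding uses exponential clocks, as in~\cite{bns}. The random choices in Steps 1, 3 and 5 are corrected by resampling, using Lemma~\ref{L:tests} with the tests given in the next subsection. The outcome of each step is fixed before the next one starts. A subscript $h$ refers to the $h$-th partition.

\begin{algorithm}
\caption{Scheduling nearly equal links, given $T\ge\OPT_f$.}\label{A:main}
Let $H=\lceil T^{1/4}\rceil$, $t=T/H$ and $m=\lceil\theta^4\gamma t\rceil$, with $\tau,\gamma$ as in (\ref{E:gamma}).
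\begin{enumerate}
\item Build $H$ partitions with independent priorities. Use each radius a number of times that is within $1$ of $H$ times its probability under $\mathcal D$.
\item For every cluster of every partition, find an optimal basic solution of (\ref{E:lp}).
\item Give every bundle $U$ with $z_U>0$, in every partition, an independent exponential clock of rate $z_U$. Each link follows the first bundle to ring among those containing it. It joins the \emph{group} $L_h$ if this bundle belongs to partition $h$. It is \emph{late} if the bundle rings after time $\tau/H$.
\item For every $h$ and every cluster $Q$ of partition $h$, split $Q\cap L_h$ into $m$ parts, some possibly empty. Links that are not late share a part when they follow the same bundle. Split the late links into further parts by Lemma~\ref{L:split} with $b=\min\{1,a/x(Q)\}$.
\item Give every group $m$ slots. Every cluster assigns its $m$ parts to the slots of its group by an independent uniform cyclic shift.
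\item Remove the misplaced and the failed links, defined below. Schedule them in new slots by Lemma~\ref{L:split} with $b=\ha$.
\end{enumerate}
\end{algorithm}

An index $h$ is \emph{bad for $v$} if $\ha_{\Near_h(v)}(v)>\delta T$. A link $v\in L_h$ is \emph{misplaced} if $h$ is bad for $v$. For $v\in L_h$, split $L_h\cap\Far_h(v)$ into the set $A_v$ of links within distance $T^2$ of $v$ and the set $A'_v$ of the others. If $v$ is not misplaced and Step 5 puts it in the slot $S$, then $v$ \emph{fails} when
\begin{equation}\label{E:fail}
\ha_{S\cap\Near_h(v)}(v)\ge\eta\qquad\text{or}\qquad a_{S\cap A_v}(v)>a_{A_v}(v)/m+\eta.
\end{equation}

\subsection{Correctness of the algorithm}
We begin with the trade-off between the inside and the outside of a cluster.

\begin{lemma}\label{L:cluster}
For every cluster $Q$ we have $0<x(Q)<1$, and the optimum of (\ref{E:lp}) is at most $3\theta^2T$. For every $v\in Q$,
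\[
a_{\Far(v)}(v)\le\theta^42^\alpha Tf(Q)\qquad\text{and}\qquad\sum_{w\in Q}\min\{1,a(w,v)/x(Q)\}\le\theta(3^\alpha+1)T.
\]
\end{lemma}
\begin{proof}
Write $F,f,x$ for the values at $Q$, and call $w$ \emph{distant} if $d(w,c)>K\rho$. For such a link and any $v\in Q$ we have $|d(s_w,r_v)-d(w,c)|\le\rho+1\le2d(w,c)/K$. By (\ref{E:K}), $a(w,v)$ is within a factor $\theta$ of $p_w/d(w,c)^\alpha$. All links of $\Far(v)$ are distant, so $a_{\Far(v)}(v)\le\theta F=\theta^42^\alpha Tf$.

For a feasible set $S$, let $F_S$ be the contribution of its links to $F$. If $S$ has distant links, let $w_0$ be the one closest to $c$. Every other distant $w\in S$ satisfies $d(s_w,r_{w_0})\le1+2d(w,c)\le(2+1/K)d(w,c)$. The constraint at $w_0$ gives
\[
F_S\le(2+1/K)^\alpha+K^{-\alpha}\le(2+2/K)^\alpha\le\theta2^\alpha.
\]
If $S$ avoids $Q$, put $u_S=0$. Otherwise put $u_S=1-F_S/\theta$. In this case each link of $S\cap Q$ receives at least $F_S/\theta$ from the distant links of $S$, so $u_S\ge0$ and $S\cap Q$ is $u_S$-feasible. In both cases $F_S\le\theta2^\alpha(1-u_S)$.

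Let $\bar u=\sum_Sy_Su_S\le T$. By (\ref{E:ref}), $F=\sum_Sy_SF_S\le\theta2^\alpha(T-\bar u)$, so $f\le(1-\bar u/T)/\theta^2$. It follows that $x\ge1/\theta-1/\theta^2>0$ and $x\ge\bar u/(\theta T)$. Clearly $x\le1/\theta<1$.

By Lemma~\ref{L:split}, each $S\cap Q$ splits into at most $1+2\theta u_S/x$ bundles. Giving them the weight $y_S$ solves (\ref{E:lp}) with value at most $T+2\theta\bar u/x\le3\theta^2T$. Finally, Lemma~\ref{L:three} applied to the sets $S\cap Q$ bounds the last sum of the lemma by $T+3^\alpha\bar u/x\le\theta(3^\alpha+1)T$.\qed
\end{proof}

Next we make the near links negligible. The estimate by ratios of ball sizes is the one used in~\cite[Lemma 3.1]{mn}.

\begin{lemma}\label{L:partition}
There is a finitely supported distribution $\mathcal D$, depending only on the constants, such that the partition with radius drawn from $\mathcal D$ satisfies $\Ex\,\ha_{\Near(v)}(v)\le\delta^2T$ for every $v$.
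\end{lemma}
\begin{proof}
Let $J=\lceil2C/\delta^2\rceil$ and $g_1=1$. Given $g_j$, choose a positive integer $k_j$ with $\ln\big(J((2k_j+1)g_j)^\alpha\big)\le k_j/J$, and put $g_{j+1}=2(K+1)k_jg_j$. Draw $j$ uniformly from $\{1,\dots,J\}$, then $i$ uniformly from $\{1,\dots,k_j\}$, and take $\rho=2ig_j$.

We have $\Near(v)\subseteq B(v,g_{j+1})$. The $J$ rings $B(v,g_{j+1})\setminus B(v,g_j)$ are disjoint, so by (\ref{E:growth}) the chosen ring contributes at most $CT/J$ in expectation. It remains to prove the same bound for $B(v,g)$, where $j$ is fixed and $g=g_j$.

Put $n_i=|B(v,(2i+1)g)|$. If $n_0\le CT/J$, the bound holds because $\ha\le1$. Suppose that $n_0>CT/J$. If the least priority in $B(v,\rho+g)$ belongs to a link of $B(v,\rho-g)$, then all of $B(v,g)$ chooses this center and contributes nothing. The opposite event has probability
\[
\frac1{k_j}\sum_{i=1}^{k_j}\Big(1-\frac{n_{i-1}}{n_i}\Big)\le\frac1{k_j}\ln\frac{n_{k_j}}{n_0}\le\frac1J,
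\]
by (\ref{E:growth}) and the choice of $k_j$. On that event the contribution is at most $CT$.\qed
\end{proof}

\begin{lemma}\label{L:far}
Fix a partition. Let the clusters independently select random feasible subsets of themselves, with union $S$. If $A\subseteq\Far(v)$ and $\Ex\,a_{S\cap A}(v)\le\mu\le1$, then $\Pr[a_{S\cap A}(v)>\mu+\eta]\le\delta/\eta$.
\end{lemma}
\begin{proof}
The senders of $A$ are at distance at least $K\rho$ from $r_v$. By (\ref{E:size}) and (\ref{E:K}), one cluster contributes at most $2(3/K)^\alpha\le\delta\eta$. The variance is therefore at most $\delta\eta\mu$, and Chebyshev's inequality applies.\qed
\end{proof}

We now follow the steps of the algorithm, assuming that $T$ is large. Clocks and shifts are regarded as objects carried by the centers of their clusters.

\begin{lemma}\label{L:groups}
Steps 1--4 can be carried out in expected polynomial time so that $m$ parts suffice in Step 4, the parts of each cluster $Q$ are $x(Q)$-feasible, and the following hold for all $v$ and $h$, with $Q=Q_h(v)$:
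\begin{enumerate}
\item[(a)] $\ha_{L_h}(v)\le Ct+\delta t$;
\item[(b)] $\ha_{L_h\cap\Near_h(v)}(v)\le2\delta t$, unless $h$ is bad for $v$;
\item[(c)] $a_{L_h\cap\Far_h(v)}(v)\le\theta^42^\alpha f(Q)t+\delta t$;
\item[(d)] the set $Z$ of misplaced links satisfies $\ha_Z(v)\le2\delta CT+\delta t$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Step 1, the average of $\ha_{\Near_h(v)}(v)$ over $h$ is local at $v$. Its expectation is at most $\delta^2T+O(T/H)$ by Lemma~\ref{L:partition}. The $H$ terms are independent and lie in $[0,CT]$, so the average exceeds $2\delta^2T$ with probability $\exp(-\Omega(H))$. We forbid these events by Lemma~\ref{L:tests}. Then at most $2\delta H$ indices are bad for any one link.

In Step 3, the bundles containing a given link have total rate exactly $1$ in each partition. So the group of the link is uniform, and it is independent of the first ringing time, which is exponential of rate $H$. In particular, the link is late with probability $e^{-\tau}$ and misplaced with probability at most $2\delta$. Besides (a)--(d) we require:
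\begin{enumerate}
\item[(e)] the sum of $\min\{1,a(w,v)/x(Q)\}$ over the late links $w\in Q\cap L_h$ is at most $\frac32\theta t+\delta t$;
\item[(f)] at most $3\theta^2\tau t+\delta t$ clocks of $Q$ ring by time $\tau/H$.
\end{enumerate}
In each of the six conditions, the bound exceeds the expectation by at least $\delta t$. This follows from (\ref{E:growth}), Lemma~\ref{L:cluster}, the identity $e^{-\tau}(3^\alpha+1)=3/2$, and the fact that a clock of rate $z_U$ rings by time $\tau/H$ with probability at most $z_U\tau/H$.

Each quantity in (a)--(e) is a sum $\sum_wc_wI_w$, where $0\le c_w=O(\omega(w,v))$ and $I_w$ is an indicator with known expectation that is local at $w$. Changing one clock affects only the indicators of the $O(1)$ links in its bundle. A cluster has no more clocks than links, and $\omega(\cdot,v)$ varies over a cluster by a constant factor. So the sum of squares in (\ref{E:mcd}) is $O(H\sum_w\omega(w,v)^2)=O(HT)$. A deviation of $\lambda=\delta t/2$ thus has probability $\exp(-\Omega(T/H^3))=\exp(-\Omega(T^{1/4}))$, and the same holds for every partial sum. Hence (a)--(e) are enforced by tests.

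The quantity in (f) is local at $v$ and is a sum of at most $|Q|=O(T)$ independent indicators. So (f) is violated with probability $\exp(-\Omega(t^2/T))$, and a test can forbid this. There are $O(H)$ tests at each link, and Lemma~\ref{L:tests} applies.

The parts in Step 4 are $x(Q)$-feasible by construction. By (e), (f) and Lemma~\ref{L:split}, the number of nonempty parts is at most
\[
3\theta^2\tau t+\delta t+2\theta\big(\tfrac32\theta t+\delta t\big)+1\le\theta^2\gamma t+5\delta t+1\le m,
\]
because $\theta^4-\theta^2\ge8\eta\ge8\delta$ and $t$ is large.\qed
\end{proof}

\begin{theorem}\label{T:correct}
For large $T\ge\OPT_f$, Algorithm~\ref{A:main} can be carried out in expected time polynomial in $n$ and $T$ so that its output is a feasible schedule and Step 6 opens at most $16\theta\eta T+1$ slots.
\end{theorem}
\begin{proof}
Let $v\in L_h$ be a link that is not misplaced, and let $Q=Q_h(v)$. By Lemma~\ref{L:groups}(c) and $m\ge\theta^42^\alpha t$,
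\begin{equation}\label{E:mean}
\big(a_{A_v}(v)+a_{A'_v}(v)\big)/m\le f(Q)+\delta\le1.
\end{equation}
Condition on the shift of $Q$. The other clusters independently send one part each to the slot of $v$, and every link of $L_h\setminus Q$ lands there with probability $1/m$. The first event in (\ref{E:fail}) has probability at most $2\delta/\eta$, by Lemma~\ref{L:groups}(b) and Markov's inequality. The second has probability at most $\delta/\eta$, by Lemma~\ref{L:far}. So a link fails with probability at most $3\delta/\eta$, and its failure is a local event.

In Step 5 we use two kinds of tests at every link $v$.

The first has $Y_w=\ha(w,v)$ if $w$ fails and $Y_w=0$ otherwise, with $\mu_w=3\delta\ha(w,v)/\eta$ and $\lambda=\delta T$. The $H$ groups are independent, and each contributes at most $2Ct$ by Lemma~\ref{L:groups}(a). So (\ref{E:mcd}) bounds the probability of a deviation by $\exp(-\Omega(H))$, for every partial sum.

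The second kind is used once for each slot $S$ of the group of $v$. For $w\in A'_v$ it has $\mu_w=a(w,v)/m$, and $Y_w=a(w,v)$ if $w\in S$. All other values are zero, and $\lambda=\eta/2$. The clusters contribute independently. By (\ref{E:size}), the largest possible contribution of one cluster is $O(T^{-2})$, and by (\ref{E:growth}) these maxima sum to at most $CT$. The sum of their squares is $O(1/T)$, so a deviation has probability $\exp(-\Omega(T))$, again for every partial sum.

There are $m+1\le T$ tests at each link, so Lemma~\ref{L:tests} finds shifts that pass them all. Suppose that $v$ stays in its slot $S$ in Step 6. Its own cluster affects it by at most $x(Q)$. The near links affect it by less than $\eta$, since $\ha$ and $a$ agree on terms below $1$. By (\ref{E:fail}), (\ref{E:mean}) and the second kind of test, the far links affect it by at most $f(Q)+\delta+\eta+\eta/2+1/T\le f(Q)+3\eta$. Thus $a_S(v)\le x(Q)+f(Q)+4\eta=1$.

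Let $L'$ be the set of removed links. Lemma~\ref{L:groups}(d) and the first kind of test give, for every $v$,
\[
\ha_{L'}(v)\le2\delta CT+\delta t+3\delta CT/\eta+\delta T+1/T\le8\delta CT/\eta=8\eta T.
\]
So Lemma~\ref{L:split} schedules $L'$ in at most $16\theta\eta T+1$ slots.\qed
\end{proof}

\subsection{The approximation ratio}
\begin{theorem}\label{T:ratio}
For fixed $\alpha\ge1$, $\Lambda\ge1$ and $\eps>0$, a randomized polynomial algorithm for EQSCHEDULING in arbitrary metrics finds, with probability at least $2/3$, a schedule of length at most $(\gamma+\eps)\OPT_f+O(1)$. If $\alpha\ge4$, then $\gamma=2^\alpha$.
\end{theorem}
\begin{proof}
By Theorem~\ref{T:correct}, the number of slots is at most
\[
Hm+16\theta\eta T+1\le(\theta^4\gamma+16\theta\eta)T+H+1.
\]
This is at most $(\gamma+\eps)T$ if $\theta$ is close enough to $1$ and $T\ge T_0$, for a constant integer $T_0$. Run the algorithm for all integers $T$ from $T_0$ to $\max\{T_0,n\}$. Abandon a run if a step cannot be performed, or if it takes more than three times the bound on the expected time. Return the shortest feasible schedule found. The run with $T=\max\{T_0,\lceil\OPT_f\rceil\}$ succeeds with probability at least $2/3$.

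For $\alpha=4$ we have $3+3\tau=3+3\ln(164/3)<15.1$. The derivative of $3+3\tau$ with respect to $\alpha$ is below $3\ln3<16\ln2$, so $3+3\tau<2^\alpha$ for all $\alpha\ge4$.\qed
\end{proof}

The term $3\tau$ is the price of rounding (\ref{E:lp}). Fractional schedules do not pay it.

\begin{theorem}\label{T:frac}
Under the same assumptions, a randomized polynomial algorithm finds, with probability at least $2/3$, a fractional schedule of length at most $(\max\{2^\alpha,3\}+\eps)\OPT_f$.
\end{theorem}
\begin{proof}
By trying all powers of $\theta$ between $1$ and $\theta n$ and checking the outputs, we may assume $\OPT_f\le T\le\theta\,\OPT_f$. Here $T$ need not be large. Put $M=\theta^4\max\{2^\alpha,3\}T$ and draw one partition as in Lemma~\ref{L:partition}. Each cluster independently selects the bundle $U$ with probability $z_U/M$, and nothing with the remaining probability. This is possible by Lemma~\ref{L:cluster}. Let $S$ be the union, and obtain a feasible set $S'$ by deleting all $v$ with $a_S(v)>1$.

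Whatever the partition, each link is in $S$ with probability exactly $1/M$. So conditioning on $v\in S$ changes neither the distribution of the partition nor the choices of the other clusters. By Lemma~\ref{L:partition} and Markov's inequality, $\ha_{S\cap\Near(v)}(v)\ge\eta$ has probability at most $\delta/\eta$. By Lemmas~\ref{L:cluster} and~\ref{L:far}, so does $a_{S\cap\Far(v)}(v)>f(Q(v))+\eta$. If neither event occurs, then $a_S(v)\le1/\theta+2\eta\le1$. Hence $\Pr[v\in S']\ge(1-2\delta/\eta)/M\ge1/(\theta M)$.

Draw $k$ independent copies of $S'$, where $k$ is a sufficiently large constant multiple of $M\ln(3n)$, and give each the weight $\theta^2M/k$. By the Chernoff bound, with probability at least $2/3$ every link has total weight at least $1$. The length is $\theta^2M\le\theta^7\max\{2^\alpha,3\}\OPT_f$.\qed
\end{proof}

\section{On the complexity of scheduling nearly equal links}
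The \emph{Almost-Exponential Time Hypothesis} (Almost-ETH)~\cite{man} states that there is no constant $c>0$ for which 3SAT on $n$ variables can be decided in time $O(2^{n^{1-c}})$. We assume it for randomized algorithms as well. The next statement follows from Theorem~1 in the October 2026 version of~\cite{man}. The reduction there is deterministic, so it carries over to randomized algorithms.

\begin{theorem}[Manurangsi]\label{T:dks}
Assume Almost-ETH and fix $\sigma>0$. No polynomial algorithm, given a graph $G$ and an integer $k\le|V(G)|$, can distinguish the case that $G$ has a $k$-clique from the case that every $k$ vertices span at most $\sigma\binom k2$ edges.
\end{theorem}

A clique will correspond to one slot. Since a schedule has to cover all links, we first spread the clique evenly over a larger graph without creating dense subgraphs. We use lines with directions on the moment curve, as in Wenger's graphs~\cite{wen}.

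\begin{lemma}\label{L:spread}
Let $0<\zeta<1$ and $2/\zeta^2\le k\le|V(G)|$. From $G$ one can construct in polynomial time a graph $G^*$ with the following properties.
\begin{enumerate}
\item[(a)] If $G$ has a $k$-clique, then $G^*$ has a family of $|V(G^*)|$ cliques of size $k$ that covers every vertex exactly $k$ times.
\item[(b)] If every $k$ vertices of $G$ span at most $\zeta^5\binom k2$ edges, then every set of at most $k$ vertices of $G^*$ spans at most $2\zeta k^2$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Add isolated vertices so that the vertex set of $G$ is the field $\mathbb F_q$, where $q\ge5$ is a prime of size $O(|V(G)|)$. This preserves both hypotheses. The vertex set of $G^*$ is $\mathbb F_q^4$. By a \emph{line} we mean an affine line with direction $e_i=(1,i,i^2,i^3)$ for some $i\in\mathbb F_q$. There are $q^4$ lines. Join two points $x,y$ of a line with direction $e_i$ if $x_1+i$ and $y_1+i$ are adjacent in $G$. Then every line induces a copy of $G$.

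(a) Let $W$ be a $k$-clique of $G$. On each line with direction $e_i$ take the points with $x_1+i\in W$. A point $x$ is taken for exactly the $k$ directions with $i\in W-x_1$.

(b) Any four of the vectors $e_i$ are linearly independent. So a nonzero vector has at most one representation as a combination of one or two of them with nonzero coefficients. Consequently, two points on a line have all their common neighbors on that line, and two points on no common line have at most two common neighbors.

Let $S$ be a nonempty set of at most $k$ points. Call a line \emph{heavy} if it contains at least $\zeta^2k$ points of $S$. Distinct lines share no pair of points, so there are at most $k^2/(\zeta^2k(\zeta^2k-1))\le2/\zeta^4$ heavy lines. Each carries at most $\zeta^5k^2/2$ edges within $S$, which makes at most $\zeta k^2$ in total.

In the graph on $S$ formed by the remaining edges, any two vertices have at most $\zeta^2k$ common neighbors. Counting paths of length two and using convexity, its average degree $\bar d$ satisfies $\bar d(\bar d-1)\le\zeta^2k^2$. So $\bar d\le\zeta k+1\le2\zeta k$, and this graph also has at most $\zeta k^2$ edges.\qed
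\end{proof}

\begin{theorem}\label{T:hard}
Assume Almost-ETH, and fix $\alpha\ge1$, $\beta>1$ and $0<\eps<1$. No randomized polynomial algorithm, given $n$ links of unit length in a metric space and an integer $T\ge n^{1-\eps}$, can distinguish $\OPT\le T$ from $\OPT_f\ge(2^\alpha-\eps)T$.
\end{theorem}
\begin{proof}
Choose $\zeta>0$ so small that $\mu_0=2^{-\alpha}/(1-\zeta)+\sqrt{5\zeta}$ satisfies $1/\mu_0\ge2^\alpha-\eps$. In particular $\mu_0<1$. Let $(G,k)$ be an instance of Theorem~\ref{T:dks} with $\sigma=\zeta^5$. We may assume that $k$ exceeds any given constant, as exhaustive search solves the other instances. Put $D=\lceil(\beta k)^{1/\alpha}/2\rceil$. For large $k$,
\begin{equation}\label{E:D}
\frac{\beta}{(2D+1)^\alpha}\le\frac1k,\qquad\frac{\beta}{(D+1)^\alpha}\ge\frac{(1-\zeta)2^\alpha}{k}.
\end{equation}

Put adjacent vertices of $G^*$ at distance $2D$ and other pairs of distinct vertices at distance $D$. This is a metric. Let $h=k^{\lceil1/\eps\rceil}$. Make each vertex the receiver of $kh$ links, whose senders are new points attached to it by pendant edges of length $1$. Then $n=kh|V(G^*)|$, and $T=n/k$ is at least $n^{1-\eps}$. Two links affect each other by $\beta>1$ if they share a receiver, by $\beta/(2D+1)^\alpha$ if their receivers are adjacent, and by $\beta/(D+1)^\alpha$ otherwise.

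Suppose that $G$ has a $k$-clique. Use each clique of Lemma~\ref{L:spread}(a) $h$ times, each time with one new link at each of its vertices. This partitions $L$ into $T$ sets, which are feasible by (\ref{E:D}).

Now suppose that every $k$ vertices of $G$ span at most $\sigma\binom k2$ edges. Let $S$ be a feasible set of size $\mu k$ with $\mu\le1$. Its receivers are distinct. By Lemma~\ref{L:spread}(b), the number of ordered non-adjacent pairs among them is at least $\mu^2k^2-k-4\zeta k^2\ge(\mu^2-5\zeta)k^2$. By (\ref{E:D}),
\[
\mu k\ge\sum_{v\in S}a_S(v)\ge(\mu^2-5\zeta)(1-\zeta)2^\alpha k,
\]
which implies $\mu\le\mu_0$. As $\mu_0<1$, there is no feasible set of size $k$, and hence no larger one. So all feasible sets have size at most $\mu_0k$, and $\OPT_f\ge n/(\mu_0k)\ge(2^\alpha-\eps)T$. The reduction takes polynomial time.\qed
\end{proof}

Define the \emph{asymptotic approximation threshold} as the infimum of the numbers $c$ for which some randomized polynomial algorithm finds, with probability at least $2/3$, a solution of length at most $c$ times the optimum plus a constant.

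\begin{corollary}
Assume Almost-ETH for randomized algorithms, and fix $\beta>1$ and $\Lambda\ge1$. In general metrics, the asymptotic approximation threshold of EQSCHEDULING is exactly $2^\alpha$ for every $\alpha\ge4$. For its fractional version the threshold is exactly $2^\alpha$ for every $\alpha\ge\log_23$. Both statements remain true if an additive term $O(n^{1-\kappa})$ is allowed, for any fixed $0<\kappa<1$.
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{T:ratio} and~\ref{T:frac}. Suppose that an algorithm for either problem has factor $c<2^\alpha$ and additive term $O(n^{1-\kappa})$. Apply it to the instances of Theorem~\ref{T:hard} with $\eps<\min\{\kappa,2^\alpha-c\}$. If $\OPT\le T$, it returns a solution of length at most $cT+o(T)$, which is below $(2^\alpha-\eps)T$ for large $n$. In the other case no such solution exists. So the algorithm distinguishes the two cases, a contradiction.\qed
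\end{proof}

\end{document}
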